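# Where Do the Representatives of a Directed Projection Lie? A Gibbs Phenomenon for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** The LSH-SVM method of Gonzalez-Lima and Ludeña trains a pilot support vector machine, bins the data by their projection on its normal vector, removes the extreme bins and keeps one point from each remaining bin. We ask where these bins lie in the input space. We answer this in every dimension, for smooth class boundaries, noisy labels and a class of kernels that includes the Gaussian. Across the boundary, the rescaled pilot converges to an explicit function built from Bessel functions. This function depends only on the local noise rate $p$, and it overshoots $\pm1$ by an amount that diverges as $p\to0$. Hence bins at fixed levels other than $\pm1$ within its range collapse onto the class boundary, whether they are central or not. With equal-frequency bins, removing the extremes discards a limiting fraction $(1-2p)/(1-p)$ of the boundary layer, however small the trimming percentage. We also find the exact asymptotics of the approximation error function, which is smaller than the bound of Steinwart and Scovel by the square root of a logarithm.

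**Keywords:** support vector machines; locality-sensitive hashing; Gibbs phenomenon; extremal functions

**MSC:** 68T05; 62H30; 41A30

## 1. Introduction

This paper concerns the choice of small training sets for support vector machines (SVM). Gonzalez-Lima and Ludeña [1] adapt to this task the projection-based locality-sensitive hashing (LSH) of [2]. Their *directed* projections use the normal vector of an SVM trained on a subsample, which we call the pilot. Each bin supplies one representative. The highest and lowest bins are removed, because their points are far from the separating hyperplane in the feature space.

We ask where the bins are in the *input* space. For a linear kernel they are parallel slabs, ordered by distance to the decision surface. For the Gaussian kernel used in [1], the SVM estimates the Bayes classifier [3], which takes only the values $\pm1$. The other bins are therefore determined by the *error* of the pilot, and locating them requires the shape of that error.

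Earlier work mostly bounds its size. In our setting, Steinwart and Scovel [4] (Theorem 2.7) bound the approximation error of a Gaussian SVM with width $\sigma$ and regularization $\lambda$ by $O(\lambda\sigma^{-d}+\sigma)$. They leave the sharpness of their theorem open (Remark 2.13). See [5] for the subsequent theory and [6] for corrupted labels. As for the shape, Wahba [7] observed a small Gibbs effect in a one-dimensional simulation. Paccolat, Spigler and Wyart [8] give scaling arguments near an interface for hard-margin machines with non-smooth kernels. We know of no published limit theorem for the shape of a Gaussian SVM at the class boundary.

Our objective is such a theorem. Consider a Gaussian pilot trained on $m$ points, with a width that decreases as a small power of $m$. We show that at signed distance $\ell t$ from the boundary, where $\ell=\sigma\sqrt{2/\log(m\sigma^d)}$, it is asymptotically

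$$
F_p(t)=\frac1\pi\int_{\mathbb R}\frac{t}{t^2+u^2}\left(1-\frac{\omega(t)}{\omega(iu)}\right)du,\qquad \omega=J_\alpha J_{-\alpha},\qquad \alpha=\frac{1-2p}{1-p}. \tag{1}
$$

Here $p$ is the local noise rate and $J_{\pm\alpha}$ are Bessel functions. The approximation error is asymptotic to $\ell$ times an explicit weighted area of the boundary. Since $F_p$ overshoots $\pm1$, most points with scores well beyond $\pm1$ are adjacent to the class boundary.

The function $F_p$ solves an asymmetric $L^1$ problem for entire functions. For $p=1/3$ it is the classical best approximation of the sign function, for which see Vaaler [9]. Formula (1) is an instance of the interpolation method of [10,11]. We prove optimality with an extremal signature, as in [12], obtained from the exponential transform of Markov's moment problem [13]. Asymmetric $L^1$ approximation was studied by Babenko [14], but we have not found the solution (1) for $p\ne1/3$ in the literature. The passage to $d$ dimensions follows the pattern of sharp-interface limits and of the blow-up method [15,16].

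Sections 2 and 3 fix the model and recall the algorithm. Section 4 contains the results and proofs, and Section 5 discusses their scope.

## 2. Preliminaries: The SVM Problem

Let $(X_i,Y_i)$, $i=1,\dots,m$, be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$. For fixed $C>0$, the pilot is any function $f_m=w_m+b_m$ solving

$$
\underset{w\in\mathcal H,\ b\in\mathbb R}{\text{minimize}}\quad \lambda\|w\|_{\mathcal H}^2+\frac1m\sum_{i=1}^m\big(1-Y_i(w(X_i)+b)\big)_+,\qquad \lambda=\frac1{2Cm}. \tag{2}
$$

The following assumptions hold throughout.

**P1** The law $P_X$ of $X$ has bounded support. The set $\Omega\subset\mathbb R^d$ is nonempty, bounded and open, with $C^2$ boundary $\Gamma$. Near $\Gamma$, $P_X$ has a continuous positive density $\rho$.

**P2** Let $s=1$ on $\Omega$ and $s=-1$ elsewhere. The noise rate $p(x)=P(Y\ne s(X)\mid X=x)$ is continuous, with values in a compact subset of $(0,1/2)$.

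**K1** $K(x,x')=\int e^{i\xi\cdot(x-x')/\sigma}\nu(\xi)\,d\xi$, where $\nu$ is an even, continuous, positive probability density. For some $a>0$ and $\gamma\ge1$, $\log(1/\nu(\xi))\sim a|\xi|^\gamma$ as $|\xi|\to\infty$.

**K2** $\sigma=m^{-\beta}$ with $0<\beta<1/(d+1)$.

The Gaussian kernel $\exp(-|x-x'|^2/2\sigma^2)$ has $a=1/2$ and $\gamma=2$. The kernel $(1+|x-x'|^2/\sigma^2)^{-(d+1)/2}$ has $a=\gamma=1$. Set

$$
Q=m\sigma^d,\qquad \ell=2\sigma\,(a/\log Q)^{1/\gamma}.
$$

The symbol $\lesssim$ hides constants independent of $m$.

The excess hinge risk of a function $f$ is

$$
\mathcal E(f)=\int\psi_{p(x)}\big(s(x)f(x)\big)\,dP_X,\qquad \psi_p(t)=(1-p)(1-t)_++p(1+t)_+-2p .
$$

The function $\psi_p$ is 1-Lipschitz, and

$$
\begin{aligned}
\psi_p(t)&\ge(1-2p)(1-t), &&\text{with equality iff } |t|\le1,\\
\psi_p(t)&\ge p\,(t-1), &&\text{with equality iff } t\ge1 .
\end{aligned}\tag{3}
$$

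In particular, $\psi_{p(x)}(t)$ is comparable to $|t-1|$, uniformly in $x$.

Let $\mathbf n(z)$ be the inward unit normal and $dS$ the surface measure on $\Gamma$ (counting measure if $d=1$). Fix a small $\delta_0>0$. Then $(z,r)\mapsto z+r\mathbf n(z)$ maps $\Gamma\times(-\delta_0,\delta_0)$ diffeomorphically onto a tube $U$, with Jacobian $1+O(|r|)$. This Jacobian and $\rho$ are bounded above and below by positive constants on $U$.

## 3. Using LSH for SVM

One repetition of Algorithm 2 of [1] has four steps.

1. Train the pilot on one subsample, and take another subsample $\mathcal S_1$ of size $n_1$.
2. Project $\mathcal S_1$ on the pilot's normal vector and divide the values into intervals, called bins.
3. Remove a fraction $\eta$ of the bins at each end.
4. Draw one representative uniformly from each remaining nonempty bin.

The algorithm is stated in [1] with bins of *equal width*. The experiments there use bins of *equal frequency* and $\eta=0.1$. We treat both versions.

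The projection is an increasing affine function of $f_m$, so every bin has the form $\{X\in\mathcal S_1:f_m(X)\in I\}$ for an interval $I$. We take the two subsamples to be disjoint, so that $\mathcal S_1$ is an i.i.d. sample independent of $f_m$.

## 4. Theoretical Results

The penalty in (2) is negligible at frequencies below $2/\ell$ and prohibitive above. Across $\Gamma$, the pilot should therefore resemble the band-limited function of least excess hinge risk. We find that function, prove the convergence, and then describe the bins.

### 4.1. Preliminaries

With $\hat w(\xi)=\int w(x)e^{-i\xi\cdot x}dx$, we have $\|w\|_\infty\le\|w\|_{\mathcal H}$ and

$$
\lambda\|w\|_{\mathcal H}^2=\frac{1}{2C(2\pi)^{2d}}\int|\hat w(\xi)|^2\,\Pi(\xi)\,d\xi,\qquad \Pi(\xi)=\frac1{Q\,\nu(\sigma\xi)}. \tag{4}
$$

**Lemma 1.**

*(a) For each $\theta<2$ there is $c>0$ such that $\Pi(\xi)\lesssim m^{-c}$ for $|\xi|\le\theta/\ell$.*

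*(b) There is $\epsilon_m\to0$ such that $\inf\{\Pi(\xi):|\xi|\ge(2+\epsilon_m)/\ell\}\to\infty$.*

*(c) There is $R$ such that $\int_{|\xi|>R/\ell}|\hat w|\lesssim m^{-1}\|w\|_{\mathcal H}$ for all $w\in\mathcal H$.*

*(d) In the supremum norm on the support of $P_X$, the class $\{w+b:\|w\|_{\mathcal H}\le m,\ |b|\le m\}$ has a $(1/m)$-net of log-cardinality $\lesssim\sigma^{-d}(\log m)^{d+1}$.*

**Proof.** We have $a|\sigma\xi|^\gamma=(\ell|\xi|/2)^\gamma\log Q$. Hence, for each fixed $\delta>0$, [K1] gives

$$
Q^{(1-\delta)(\ell|\xi|/2)^\gamma-1}\lesssim\Pi(\xi)\lesssim Q^{(1+\delta)(\ell|\xi|/2)^\gamma-1}.
$$

Since $Q$ is a positive power of $m$, this proves (a). It also proves (b) with any fixed $\epsilon>0$ in place of $\epsilon_m$, and a diagonal argument gives (b).

By Cauchy–Schwarz, the integral in (c) is at most a constant times

$$
\|w\|_{\mathcal H}\Big(\int_{|\xi|>R\sigma/\ell}\nu\Big)^{1/2}\lesssim\|w\|_{\mathcal H}\,Q^{-(R/2)^\gamma/4},
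$$

and we take $R$ large.

For (d) we use [17] (Lemma 4.5). It states that if $\nu$ has an exponential moment, the unit ball of $\mathcal H$ has $\epsilon$-entropy $O(\sigma^{-d}\log^{d+1}(1/\epsilon))$ in $C([0,1]^d)$ for $\epsilon<1/2$. Rescale the support into the cube, take $\epsilon=1/(2m^2)$, and discretize $b$. □

Let $\mathcal B$ be the space of entire functions of exponential type at most 2 that are real on $\mathbb R$. By the Paley–Wiener theory [18] (Chapter 6), each $v\in\mathcal B\cap L^1(\mathbb R)$ has $\hat v$ supported in $[-2,2]$. In particular, $|v(\zeta)|\lesssim e^{2|\operatorname{Im}\zeta|}$.

**Lemma 2.** *Every odd $v\in\mathcal B\cap L^1$ is an $L^1$ limit of odd real functions with Fourier transforms in $C_c^\infty((-2,2)\setminus\{0\})$.*

**Proof.** Take $\varphi$ with $\hat\varphi\in C_c^\infty$ even, nonnegative and equal to 1 near 0. First replace $v(t)$ by $v((1-\epsilon)t)$, which moves the spectrum away from $\pm2$. Next subtract the convolution with $\epsilon'\varphi(\epsilon'\cdot)$. This removes the spectrum near 0, and the subtracted term tends to 0 in $L^1$ because $\int v=0$. Finally multiply by $\varphi(\epsilon''t)/\varphi(0)$, which smooths the transform. Choose $\epsilon,\epsilon',\epsilon''$ small, in this order. □

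### 4.2. The Boundary Profile

In this subsection $p\in(0,1/2)$ is a number, so that $0<\alpha<1$. We solve

$$
\underset{G\in\mathcal B}{\text{minimize}}\quad\mathcal J_p(G)=\int_{\mathbb R}\psi_p\big(\operatorname{sgn}(t)\,G(t)\big)\,dt. \tag{5}
$$

We use the following standard facts on Bessel functions [19] (Chapter 10).

**B1** The functions $\zeta^{\mp\alpha}J_{\pm\alpha}(\zeta)$ are positive multiples of $\prod_k(1-\zeta^2/(t_k^\pm)^2)$, where the $t_k^\pm>0$ are simple zeros. Also,
$$(J_{-\alpha}/J_\alpha)'(t)=-\frac{2\sin\pi\alpha}{\pi tJ_\alpha(t)^2}.$$
So $J_{-\alpha}/J_\alpha$ decreases from $+\infty$ to $-\infty$ on $(0,t_1^+)$ and on each $(t_k^+,t_{k+1}^+)$. Thus $t_1^-<t_1^+<t_2^-<\cdots$. The function $\omega$ is even and entire with simple real zeros, and for $t>0$ it is negative exactly on the intervals $(t_k^-,t_k^+)$.

**B2** As $|\zeta|\to\infty$ with $\operatorname{Re}\zeta\ge0$, locally uniformly in $\alpha$,
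$$\pi\zeta\,\omega(\zeta)=\sin2\zeta+\cos\pi\alpha+O\big(e^{2|\operatorname{Im}\zeta|}/|\zeta|\big).$$
For the modified Bessel functions, uniformly for large $\operatorname{Re}\zeta$,
$$\frac{I_{-\alpha}(\zeta)}{I_\alpha(\zeta)}=1+\frac{2\sin\pi\alpha}{\pi}\frac{K_\alpha(\zeta)}{I_\alpha(\zeta)}=1+O\big(e^{-2\operatorname{Re}\zeta}\big).$$

**B3** For real $u$,
$$W(u):=\omega(iu)=\sum_{k\ge0}\binom{2k}{k}\frac{(u/2)^{2k}}{\Gamma(k+1+\alpha)\Gamma(k+1-\alpha)},$$
where $\Gamma(\cdot)$ is Euler's function. Hence $W\ge\omega(0)>0$ and $1/W$ is integrable.

**B4** By Nicholson's formula, $J_\alpha^2+Y_\alpha^2$ decreases on $(0,\infty)$. Moreover,
$$\sin^2(\pi\alpha)(J_\alpha^2+Y_\alpha^2)=(J_\alpha-J_{-\alpha})^2+2(1-\cos\pi\alpha)\,\omega .$$

**Lemma 3.** *Formula (1) defines an odd function $F_p\in\mathcal B$ with the following properties.*

*(a) $F_p(t)>0$ for $t>0$. The set $\{|F_p|>1\}$ equals $\{\omega<0\}$ and has asymptotic density $\alpha$ in $\mathbb R$.*

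*(b) $|F_p(t)-\operatorname{sgn}t|\lesssim(1+t^2)^{-1}$, locally uniformly in $p$. The map $p\mapsto F_p-\operatorname{sgn}$ is continuous, both pointwise and in $L^1$.*

*(c) For $t\ne0$, $\sqrt p\,F_p(t)\to2J_1(t)^2/t$ as $p\to0$.*

**Proof.** The integrand in (1) is entire in $t$, since its second factor vanishes at $t=\pm iu$. By the maximum principle it is $O((1+u^2)^{-1})$, uniformly for $t$ in a disc. So $F_p$ is entire, real and odd. For $\operatorname{Re}\zeta>0$,

$$
1-F_p(\zeta)=\frac{\omega(\zeta)}\pi\int_{\mathbb R}\frac{\zeta}{\zeta^2+u^2}\,\frac{du}{W(u)}. \tag{6}
$$

Since $|\zeta/(\zeta^2+u^2)|\le1/\operatorname{Re}\zeta$, this gives $|F_p(\zeta)|\lesssim e^{2|\operatorname{Im}\zeta|}(1+1/|\operatorname{Re}\zeta|)$. Averaging the subharmonic function $|F_p|^{1/2}$ over unit discs removes the last factor. Thus $F_p\in\mathcal B$. Part (b) follows from (6), B2, B3 and dominated convergence.

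For (a), B1 gives a point $t_0\in(0,t_1^-)$ with $J_\alpha(t_0)=J_{-\alpha}(t_0)$. The product formula shows that $\omega\le\omega(0)$ on $[0,t_0]$, and B4 shows that $\omega\le\omega(t_0)$ on $[t_0,\infty)$. So $\omega(t)<W(u)$ for all real $t$ and $u\neq 0$, and (1) gives $F_p(t)>0$ for $t>0$. By (6), $1-F_p$ has the sign of $\omega$ on $(0,\infty)$. By B2, the density of $\{\omega<0\}$ is that of $\{\sin2t<-\cos\pi\alpha\}$, which is $\alpha$.

For (c), let $p\to0$. Then $\omega(t)\to-J_1(t)^2$ and $\omega(0)=\sin(\pi\alpha)/(\pi\alpha)\sim p$. By B3, $W(\sqrt p\,v)/p$ tends to $1+v^2/4$ and is at least a constant times $1+v^2$. Substitute $u=\sqrt p\,v$ in (6) and use $\int_{\mathbb R}(1+v^2/4)^{-1}dv=2\pi$. □

The dual solution of (5) will be a multiple of the odd step function

$$
g(t)=\operatorname{sgn}(t)\big(\alpha-\mathbf 1\{\omega(t)<0\}\big).
$$

**Lemma 4.** *For every $v\in\mathcal B\cap L^1$, $\int gv=0$.*

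**Proof.** For $\operatorname{Re}\zeta>0$, B1 gives

$$
L(\zeta):=\log\frac{I_{-\alpha}(\zeta)}{I_\alpha(\zeta)}=c_\alpha-2\alpha\log\zeta+\sum_k\log\frac{1+\zeta^2/(t_k^-)^2}{1+\zeta^2/(t_k^+)^2}, \tag{7}
$$

with $c_\alpha$ real and principal logarithms on the right.

For $\operatorname{Im}\zeta>0$, the imaginary part of the $k$th term is the angle subtended at $\zeta^2$ by the segment $[-(t_k^+)^2,-(t_k^-)^2]$. These segments are disjoint, so the angles sum to at most $\pi$. As $\zeta\to it$ with $t>0$ and $\omega(t)\ne0$, the sum tends to $\pi\mathbf 1\{\omega(t)<0\}$. By conjugate symmetry, $-\operatorname{Im}L/\pi$ is a bounded harmonic function in the right half-plane with boundary values $g$. It is therefore the Poisson integral of $g$. If $P_x$ is the Poisson kernel, with $\hat P_x(\xi)=e^{-x|\xi|}$, then B2 gives

$$
\|P_x*g\|_\infty\lesssim e^{-2x}\qquad(x\to\infty).
$$

Since $g$ is odd, we may take $v$ odd. By Lemma 2 we may further assume that $\hat v$ is smooth, vanishes near 0, and is supported in $[-\theta,\theta]$ with $\theta<2$. Define $v_x$ by $\hat v_x=e^{x|\xi|}\hat v$. Then $v=P_x*v_x$, and two integrations by parts give $\|v_x\|_1\lesssim(1+x)^2e^{\theta x}$. Hence $\int gv=\int(P_x*g)\,v_x\to0$ as $x\to\infty$. □

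**Theorem 1.** *The function $F_p$ is the unique solution of (5), and the minimum is*

$$
\tau(p)=\frac{2(1-p)}\pi\int_0^\infty\log\frac{I_{-\alpha}(u)}{I_\alpha(u)}\,du .
$$

**Proof.** *Optimality.* We have $(1-p)\alpha=1-2p$ and $(1-p)(\alpha-1)=-p$. So (3) gives, for almost every $t$,

$$
\psi_p\big(\operatorname{sgn}(t)G(t)\big)\ge(1-p)\,g(t)\big(\operatorname{sgn}t-G(t)\big). \tag{8}
$$

By Lemma 3(a), equality holds for $G=F_p$. If $\mathcal J_p(G)<\infty$, then $v=G-F_p\in\mathcal B\cap L^1$. Integrating (8) and applying Lemma 4 gives $\mathcal J_p(G)\ge\mathcal J_p(F_p)$.

*Uniqueness.* If $G$ is optimal, (8) is an equality almost everywhere. Then $\operatorname{sgn}(t)G(t)$ is at most 1 where $\omega>0$ and at least 1 where $\omega<0$. Hence $G=\operatorname{sgn}=F_p$ at every zero of $\omega$, and $v/\omega$ is entire.

Consider the squares centered at 0 with half-side $R_k=\pi/4+k\pi$. On their right sides, $\sin2\zeta=\cosh(2\operatorname{Im}\zeta)$. So B2 and evenness give $|\omega(\zeta)|\gtrsim e^{2|\operatorname{Im}\zeta|}/R_k$ on their boundaries, for large $k$. Thus $|v/\omega|\lesssim R_k$ there, and $v/\omega$ is a polynomial of degree at most one. By B2, no nonzero polynomial multiple of $\omega$ is integrable. Hence $v=0$.

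*Value.* By equality in (8), formula (6) and Tonelli's theorem,

$$
\mathcal J_p(F_p)=\frac{2(1-p)}\pi\int_0^\infty\Xi(u)\,du,\qquad \Xi(u)=\int_{\mathbb R}\frac{g(t)\,t\,\omega(t)}{(t^2+u^2)W(u)}\,dt .
$$

Let $q_u(t)$ be the integrand of (1). For $u,u'>0$, the function $q_u-q_{u'}$ belongs to $\mathcal B$ and is $O(t^{-2})$. Lemma 4 gives

$$
\Xi(u)-\Xi(u')=\int_0^\infty g(t)\left(\frac{2t}{t^2+u^2}-\frac{2t}{t^2+u'^2}\right)dt=L(u)-L(u').
$$

The last equality follows by integrating the constant $\alpha$ and the indicators of the intervals $(t_k^-,t_k^+)$ separately, and comparing with (7). Both $\Xi(u')$ and $L(u')$ tend to 0 as $u'\to\infty$. Hence $\Xi=L$. □

By Lemma 3(b), $\tau$ is continuous.

**Remark 1.** For $p=1/3$ we have $L(u)=\log\coth u$ and $\tau=\pi/6$. This agrees with the classical $L^1$ distance $\pi/2$ from $\operatorname{sgn}$ to $\mathcal B$ [9], since $\psi_{1/3}(t)=|t-1|/3$ for $t\ge-1$.

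### 4.3. Directed Projections

Define

$$
\tau^*=\int_\Gamma\tau(p(z))\,\rho(z)\,dS(z),\qquad
\Phi_m(x)=\begin{cases}F_{p(z)}(t)&\text{if }x=z+\ell t\,\mathbf n(z)\in U,\\ s(x)&\text{if }x\notin U.\end{cases}
$$

Fix $0<\epsilon_0<\min\{\beta,\,1-(d+1)\beta\}$ and set $M=m^{\epsilon_0}$. We write $[f]$ for $f$ clipped to $[-M,M]$. Clipping never increases the hinge loss. The usual clipping at 1 [5] would erase the overshoot, so we let the level grow.

**Lemma 5.** *For each $\epsilon>0$ there are uniformly bounded functions $w_m^0\in\mathcal H$ such that*

$$
\limsup_m\ \ell^{-1}\big(\lambda\|w_m^0\|_{\mathcal H}^2+\mathcal E(w_m^0)\big)\le\tau^*+\epsilon .
$$

**Proof.** Call an odd real function $G$ *regular* if $\widehat{G'}\in C_c^\infty(-2,2)$ and $\widehat{G'}=2$ near 0. Fix one regular $G_0$. Lemma 2, applied to $F_p-G_0$, gives regular functions $G$ with $\|G-F_p\|_1$ arbitrarily small.

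Let $\delta>0$. By Lemma 3(b), we can choose finitely many nonnegative $\chi_j\in C_c^\infty(\mathbb R^d)$ and regular $G_j$ such that $\sum_j\chi_j=1$ on the support of $P_X$, and $\|G_j-F_{p(x)}\|_1<\delta$ whenever $\chi_j(x)\ne0$.

Define radial Schwartz functions $k_j$ by $\hat k_j(\xi)=\frac12\widehat{G_j'}(|\xi|)$. Each has integral 1, and its one-dimensional marginals equal $G_j'/2$. Put

$$
w_m^0(x)=\sum_j\int k_j(y)\,(\chi_js)(x-\ell y)\,dy .
$$

These functions are uniformly bounded. For $x$ in the support of $P_X$,

$$
w_m^0(x)-s(x)=\sum_j\int k_j(y)\Big\{\chi_j(x-\ell y)\big(s(x-\ell y)-s(x)\big)+s(x)\big(\chi_j(x-\ell y)-\chi_j(x)\big)\Big\}dy .
$$

The first term in braces vanishes for $|y|<\operatorname{dist}(x,\Gamma)/\ell$. The second integrates to $O(\ell^2)$ because $k_j$ is even. Hence

$$
|w_m^0(x)-s(x)|\lesssim\big(1+\operatorname{dist}(x,\Gamma)/\ell\big)^{-2}+\ell^2 .
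$$

Moreover, for $z\in\Gamma$,

$$
w_m^0(z+\ell t\mathbf n(z))\to\sum_j\chi_j(z)\int k_j(y)\operatorname{sgn}(t-y\cdot\mathbf n(z))\,dy=\sum_j\chi_j(z)G_j(t).
$$

This limit is within $\delta$ of $F_{p(z)}$ in $L^1$. Dominated convergence in the coordinates $(z,t)$ gives $\lim\mathcal E(w_m^0)/\ell\le\tau^*+\delta\int_\Gamma\rho\,dS$.

It remains to bound the norm. Each $h=\chi_js$ satisfies $\|h(\cdot+y)-h\|_2^2\lesssim|y|$. Averaging over $|y|\le\sigma$ and using Plancherel's theorem gives $\int_{|\xi|>1/\sigma}|\hat h|^2\lesssim\sigma$. The spectrum of $w_m^0$ lies in $|\xi|\le\theta/\ell$ for some $\theta<2$, and $\Pi\lesssim1/Q$ on $|\xi|\le1/\sigma$. By (4), Lemma 1(a) and [K2],

$$
\lambda\|w_m^0\|_{\mathcal H}^2\lesssim Q^{-1}+m^{-c}\sigma=o(\ell).\qquad\square
$$

**Lemma 6.** *For each $\epsilon>0$, with probability tending to one,*

$$
\lambda\|w_m\|_{\mathcal H}^2+\mathcal E([f_m])\le(\tau^*+2\epsilon)\,\ell .
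$$

**Proof.** Comparison with the zero function gives $\|w_m\|_{\mathcal H}^2\le2Cm$. With probability tending to one, both labels occur in the sample. Then $|b_m|\le1+\|w_m\|_\infty$, since otherwise moving $b_m$ towards 0 would lower the loss. So $f_m$ belongs to the class in Lemma 1(d).

For a function $h$ with $|h|\le M$, let $Z_h=(1-Yh(X))_+-(1-Ys(X))_+$, with sample mean $\bar Z_h$. Then $EZ_h=\mathcal E(h)$ and $|Z_h|\le|h(X)-s(X)|\le2M$. By (3), $EZ_h^2\lesssim M\mathcal E(h)$.

Apply Bernstein's inequality and a union bound to $w_m^0$ and to the clipped elements of the net. With probability $1-O(1/m)$,

$$
|\bar Z_h-\mathcal E(h)|\le\frac{\mathcal E(h)}{\log m}+O\!\left(\frac{M(\log m)^{d+2}}{m\sigma^d}\right)
$$

for $h=w_m^0$ and for all clipped members of the class. The last term is $o(\ell)$ by the choice of $\epsilon_0$. Optimality in (2) gives

$$
\lambda\|w_m\|_{\mathcal H}^2+\bar Z_{[f_m]}\le\lambda\|w_m^0\|_{\mathcal H}^2+\bar Z_{w_m^0},
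$$

and Lemma 5 completes the proof. □

The next statement is deterministic.

**Proposition 1.** *Let $h_m=w_m'+b_m'$, with $w_m'\in\mathcal H$ and $b_m'\in\mathbb R$, be any sequence satisfying*

$$
\lambda\|w_m'\|_{\mathcal H}^2+\mathcal E([h_m])\le(\tau^*+o(1))\,\ell. \tag{9}
$$

*Then $\mathcal E([h_m])/\ell\to\tau^*$ and $\int\min\{1,|h_m-\Phi_m|\}\,dP_X=o(\ell)$.*

**Proof.** By (9), $\|w_m'\|_{\mathcal H}\lesssim\sqrt m$. Also $h_m$ must change sign for large $m$, so $|b_m'|\le\|w_m'\|_\infty$ and $\|h_m\|_\infty\le m$.

*Step 1: good boundary points.* Let $v_m$ be the part of $w_m'$ with frequencies $|\xi|\ge(2+\epsilon_m)/\ell$. By (4), (9) and Lemma 1(b), $\|v_m\|_2^2=o(\ell)$. For $z\in\Gamma$ put

$$
H_m(z)=\int\frac{|[h_m](z+\ell y)|}{(1+|y|)^{d+1}}\,dy,\qquad V_m(z)=\int\frac{v_m(z+\ell y)^2}{(1+|y|)^{d+1}}\,dy .
$$

A ball of radius $r$ meets $\Gamma$ in surface measure $O(r^{d-1})$. By Fubini's theorem, every $q\ge0$ therefore satisfies

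$$
\int_\Gamma\int\frac{q(z+\ell y)}{(1+|y|)^{d+1}}\,dy\,dS(z)\lesssim\frac1\ell\int q(x)\,dx .
$$

Taking $q=v_m^2$ gives $\int V_m\,dS\to0$.

Next, $|[h_m]|\le1+|[h_m]-s|\mathbf 1_U+M\mathbf 1_{U^c}$. The middle term has integral $O(\ell)$ by (9). The last term contributes $O(M\ell)=o(1)$ to $H_m$, since it requires $|y|\ge\delta_0/\ell$. Thus $\int H_m\,dS=O(1)$.

Call a convergent sequence $z_m\to z$ in $\Gamma$ *good* if $H_m(z_m)=O(1)$ and $V_m(z_m)\to0$. By Markov's inequality and compactness, any subsets $Z_m\subset\Gamma$ whose measures do not tend to 0 contain a good sequence $z_m\in Z_m$, along a subsequence.

*Step 2: a bound without clipping.* Fix a good sequence and let $u_m(y)=h_m(z_m+\ell y)$. Choose a real Schwartz function $\varphi$ with $\hat\varphi=1$ on $|\xi|\le R$. By Lemma 1(c),

$$
\|u_m-\varphi*u_m\|_\infty\to0. \tag{10}
$$

Fix $N>(d+1)/\epsilon_0$. We claim that $\Lambda_m=\max_y|u_m(y)|(1+|y|)^{-N}$ is bounded.

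Suppose that $\Lambda_m\to\infty$ along a subsequence. Let $y_m$ attain the maximum, and put $a_m=|u_m(y_m)|\ge\Lambda_m$. Then $(1+|y_m|)^N\le a_m\le m$, and maximality gives

$$
|u_m(y)|\le a_m(1+|y-y_m|)^N .
$$

Hence $|\nabla(\varphi*u_m)|\lesssim a_m$ on the unit ball about $y_m$. By (10), $|u_m|\ge a_m/2$ on a ball of fixed radius about $y_m$. It follows that

$$
\min\{a_m,M\}\lesssim H_m(z_m)(1+|y_m|)^{d+1}\lesssim m^{(d+1)/N}=o(M).
$$

So the minimum is $a_m$, and $a_m\lesssim(1+|y_m|)^{d+1}$. This gives $\Lambda_m=O(1)$, a contradiction.

*Step 3: limits are band-limited.* By Step 2, the functions $\varphi*u_m$ are locally bounded and locally Lipschitz, uniformly in $m$. By (10) and the Arzelà–Ascoli theorem, a subsequence of $u_m$ converges to some $u$, locally uniformly and as tempered distributions.

Since $V_m(z_m)\to0$, the functions $v_m(z_m+\ell\,\cdot)$ tend to 0 as tempered distributions. The remaining part of $u_m$ has spectrum in $|\xi|\le2+\epsilon_m$. So $u$ has spectrum in $|\xi|\le2$. By the Paley–Wiener–Schwartz theorem, $G(t)=u(t\mathbf n(z))$ belongs to $\mathcal B$.

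*Step 4: the lower bound.* For $|t|<\delta_0/\ell$ and $x=z+\ell t\mathbf n(z)$, let

$$
e_m(z,t)=\psi_{p(x)}\big(s(x)[h_m](x)\big)\,\frac{\rho(x)}{\rho(z)}\operatorname{Jac}(z,\ell t).
$$

Set $e_m=0$ for other $t$, and let $E_m(z)=\int e_m(z,t)\,dt$. Then

$$
\mathcal E([h_m])=\ell\int_\Gamma E_m\,\rho\,dS+\mathcal E_m^{\rm out},
$$

where $\mathcal E_m^{\rm out}\ge0$ is the contribution of $U^c$.

Along the subsequence of Step 3, $e_m(z_m,t)\to\psi_{p(z)}(\operatorname{sgn}(t)G(t))$ for $t\ne0$. Fatou's lemma and Theorem 1 give

$$
\liminf E_m(z_m)\ge\mathcal J_{p(z)}(G)\ge\tau(p(z)). \tag{11}
$$

By Step 1 and the continuity of $\tau$, the sets $\{E_m<\tau\circ p-\epsilon\}$ must have measure tending to 0, for every $\epsilon>0$. Since $E_m\ge0$, we obtain $\int(\tau\circ p-E_m)_+\,dS\to0$. Together with (9), this yields

$$
\int_\Gamma|E_m-\tau\circ p|\,dS\to0,\qquad\mathcal E_m^{\rm out}=o(\ell). \tag{12}
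$$

The first assertion follows.

*Step 5: the profile.* Let

$$
D_m(z)=\int_{|t|<\delta_0/\ell}\min\big\{1,\,|h_m(z+\ell t\mathbf n(z))-F_{p(z)}(t)|\big\}\,dt .
$$

By (3) and Lemma 3(b), the integrand is at most a constant times $e_m(z,t)+(1+t^2)^{-1}$.

Suppose that $D_m$ does not tend to 0 in measure. By (12) and Step 1, there is then a good sequence $z_m\to z$ with $D_m(z_m)$ bounded away from 0 and $E_m(z_m)\to\tau(p(z))$. Pass to the subsequence of Step 3. Equality holds in (11), so $G=F_{p(z)}$ by the uniqueness in Theorem 1. Thus the integrand of $D_m(z_m)$ tends to 0 for $t\neq0$. By Scheffé's lemma, $e_m(z_m,\cdot)$ converges in $L^1$. Generalized dominated convergence gives $D_m(z_m)\to0$, a contradiction.

Since $D_m\lesssim E_m+1$ is uniformly integrable by (12), we get $\int D_m\,dS\to0$. Finally,

$$
\int\min\{1,|h_m-\Phi_m|\}\,dP_X\lesssim\ell\int_\Gamma D_m\,dS+\mathcal E_m^{\rm out}=o(\ell).\qquad\square
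$$

We can now prove the main result.

**Theorem 2.** *Assume [P1], [P2], [K1] and [K2].*

*(a) The pilot satisfies*
$$
\int\min\{1,|f_m-\Phi_m|\}\,dP_X=o_P(\ell).
$$

*(b) The approximation error function satisfies*
$$
A_m:=\inf_{w,b}\big\{\lambda\|w\|_{\mathcal H}^2+\mathcal E(w+b)\big\}=(1+o(1))\,\ell\int_\Gamma\tau(p(z))\,\rho(z)\,dS(z).
$$
*The same holds without the offset $b$.*

*(c) If $\bar f_m$ is the pilot clipped to $[-1,1]$, then, in probability,*
$$
\frac{\mathcal E(\bar f_m)}{\ell}\to\int_\Gamma(1-2p(z))\int_{\mathbb R}\big(1-|F_{p(z)}(t)|\big)_+\,dt\ \rho(z)\,dS(z).
$$

**Proof.** By a diagonal argument, Lemma 6 holds for some sequence $\epsilon=\epsilon(m)\to0$. Proposition 1 applies to every sequence of functions satisfying the resulting inequality. Its conclusion is therefore uniform over such functions, which proves (a).

Lemma 5 gives the upper bound in (b), with $b=0$. A sequence within $o(\ell)$ of the infimum then satisfies (9), and Proposition 1 gives the lower bound.

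For (c), the functions $f_m$ and $\Phi_m$ clipped to $[-1,1]$ differ by at most $2\min\{1,|f_m-\Phi_m|\}$. By (a) we may replace $f_m$ by $\Phi_m$. The limit follows from (3), Lemma 3(a,b) and dominated convergence. □

**Remark 2.** The integral $\int\min\{1,|\Phi_m-s|\}\,dP_X$ has exact order $\ell$, so (a) identifies the leading term of the pilot's error. For the Gaussian kernel, (b) replaces the bound $O(\sigma)$ of [4] by the equivalent $\tau^*\sigma\sqrt{2/\log(m\sigma^d)}$.

**Remark 3.** The range of $\beta$ in (b) cannot be enlarged. If $\mathcal E(w+b)$ is small, then $\|w\|_2\gtrsim1$, because no constant approximates $s$ on $U$. By (4), $A_m\gtrsim1/Q$. This is of larger order than $\ell$ when $1/(d+1)\le\beta<1/d$.

### 4.4. Bins and Representatives

Assume now that $n_1\ell\to\infty$. This holds when $n_1$ is proportional to $m$, as in [1]. For an interval $I$, define

$$
T_I(z)=\operatorname{Leb}\{t:F_{p(z)}(t)\in I\},\qquad F^*=\sup_{z\in\Gamma,\ t\in\mathbb R}F_{p(z)}(t).
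$$

By Lemma 3, $1<F^*<\infty$, and $\int T_I\,\rho\,dS>0$ whenever the interior of $I$ meets $(-F^*,F^*)$. For constant noise, Lemma 3(c) gives $F^*\gtrsim p^{-1/2}$ as $p\to0$.

**Theorem 3** (equal-width bins)**.** *Let $\epsilon>0$, and let $\mathcal I_\epsilon$ be the family of intervals at distance at least $\epsilon$ from $\{-1,1\}$. For every bounded continuous $h$ on $\mathbb R^d$,*

$$
\sup_{I\in\mathcal I_\epsilon}\left|\frac1{n_1\ell}\sum_{X\in\mathcal S_1}h(X)\,\mathbf 1\{f_m(X)\in I\}-\int_\Gamma h\,T_I\,\rho\,dS\right|\to0
$$

*in probability. In particular, if the interior of $I\in\mathcal I_\epsilon$ meets $(-F^*,F^*)$, the representative of the bin $I$ converges in distribution to the probability measure on $\Gamma$ proportional to $T_I\,\rho\,dS$.*

**Proof.** Fix $I\in\mathcal I_\epsilon$ and $0<\delta<\epsilon/2$. The indicators of $f_m\in I$ and $\Phi_m\in I$ can differ only where $|f_m-\Phi_m|>\delta$, or where $\Phi_m$ is within $\delta$ of an endpoint of $I$.

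The first set has $P_X$-measure $o_P(\ell)$, by Theorem 2(a). On the second, $|t|$ is bounded by Lemma 3(b). Each $F_p$ is a nonconstant entire function, so its level sets are null. The measure of the second set is therefore at most $\ell$ times a quantity that tends to 0 with $\delta$. Changing to the coordinates $(z,t)$, we obtain

$$
\ell^{-1}\int h\,\mathbf 1\{f_m\in I\}\,dP_X\to\int_\Gamma h\,T_I\,\rho\,dS
$$

in probability. The left side is the conditional mean of the normalized sum, given the pilot. The conditional variance is $O_P(1/(n_1\ell))$. This proves convergence for fixed $I$.

On the complement of the $\epsilon$-neighborhood of $\{-1,1\}$, the measure $I\mapsto\int T_I\rho\,dS$ is finite and has no atoms. Partition this complement into finitely many intervals of small measure. Every $I\in\mathcal I_\epsilon$ differs from a union of these by parts of at most two of them, which gives uniformity.

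The last assertion follows on dividing by the case $h=1$. □

Because of the uniformity, the endpoints of the bins may depend on the data, as they do in [1]. For constant noise, $T_I$ does not depend on $z$. All the bins in the last assertion, whether near level 0 or beyond $\pm1$, then sample the *same* limiting distribution: normalized $\rho\,dS$ on the class boundary.

**Theorem 4** (equal-frequency bins)**.** *Fix $0<\eta<\min\{P_X(\Omega),1-P_X(\Omega)\}$. Remove from $\mathcal S_1$ the fraction $\eta$ with the highest projections and the fraction $\eta$ with the lowest. Let $\Delta_m(T)$ be the proportion removed among the points within distance $T\ell$ of $\Gamma$. Then $\Delta_m(T)$ converges in probability to a number $\Delta(T)$ that does not depend on $\eta$, and*

$$
\lim_{T\to\infty}\Delta(T)=\frac{1}{\int_\Gamma\rho\,dS}\int_\Gamma\frac{1-2p(z)}{1-p(z)}\,\rho(z)\,dS(z).
$$

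**Proof.** By Theorem 2(a), the empirical distribution of $f_m$ on $\mathcal S_1$ converges in probability to the law of $s(X)$. So the two trimming thresholds tend to $1$ and $-1$. For each $\epsilon>0$, with probability tending to one, all points with $|f_m|>1+\epsilon$ are removed and all points with $|f_m|<1-\epsilon$ are kept.

The layer contains $(2T\int_\Gamma\rho\,dS+o_P(1))\,n_1\ell$ points. By Theorem 2(a), only $o_P(n_1\ell)$ of them have $|f_m-\Phi_m|>\epsilon$. The limiting proportion with $\big||\Phi_m|-1\big|\le2\epsilon$ tends to 0 with $\epsilon$. The law of large numbers now gives

$$
\Delta(T)=\frac{\int_\Gamma\operatorname{Leb}\{|t|\le T:|F_{p(z)}(t)|>1\}\,\rho(z)\,dS(z)}{2T\int_\Gamma\rho\,dS}.
$$

Lemma 3(a) gives the limit as $T\to\infty$. □

**Remark 4.** Take $p\equiv0.1$ and $\eta=0.1$. Trimming removes one fifth of the sample, but a limiting proportion $8/9$ of the boundary layer. The innermost strip $|t|<t_1^-$ is asymptotically kept.

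The two binning rules also produce very different representatives. With $B$ equal-frequency bins, a given representative lies within $T\ell$ of $\Gamma$ with probability $O(BT\ell)$. With equal-width bins, each representative covered by Theorem 3 converges to $\Gamma$.

## 5. Concluding Remarks

With noisy labels and a smooth kernel, a directed projection does not order the data by distance to the class boundary. It sends almost all the data close to two values, and spreads a layer of width $\ell$ over an interval that strictly contains both. The profile of this layer does not depend on the dimension, the density, the curvature of the boundary or the choice of kernel within [K1]. Equal-width bins act as a sampler of the boundary. Equal-frequency trimming removes most of the layer when $p<1/3$.

These results locate the selected and discarded points. They do not bound the error of the final SVM trained on the representatives. They are asymptotic and require a shrinking width, whereas the experiments in [1] fix it. Theorem 2 also does not exclude larger spikes of $f_m$ on sets of measure $o(\ell)$, so it bounds the range of the projection only from below.

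Two cases remain outside our analysis: different noise rates on the two sides of $\Gamma$, and class probabilities that cross $1/2$ continuously. Each leads to a different extremal problem in place of (5).
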